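# Exact Inference of Parsimonious Indel Scenarios in Linear Expected Time on Binary Trees with Short Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Indel Parsimony Problem asks for a cheapest scenario of insertions and deletions that explains a given alignment on a given tree. The known exact algorithms have exponential time bounds. We prove that the problem is easy on correct alignments of sequences that evolved along a binary tree with short branches. We assume that the branches carry independent renewal indel processes, and that a length-weighted indel rate $\varepsilon$ is below a constant on every branch. This constant is very small, but it does not depend on the number $n$ of species, the shape of the tree or the sequence length. Under these assumptions, a deterministic algorithm finds an optimal scenario, and a representation of all optimal scenarios, in expected time $O(n\ell)$. Here $\ell$ bounds the root-mean-square length of the sequence at each node. The result holds for unit costs, and for branch-dependent affine costs whose opening costs have bounded ratio and whose extension costs satisfy a triangle inequality. These include the log-likelihoods of a family of three-state Markov models. For such costs the algorithm is exact on every binary-tree instance, and it takes time $2^{O(k)}nL$ when there are $L$ columns and an optimal scenario has $k$ indels. For unit costs, we also bound the expected number of errors at non-root ancestors by $O(\varepsilon^2)$ per site.

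*Keywords:* Insertions and deletions; Ancestral sequences; Parsimony; Average-case complexity.

## 1. Background and Motivation

To reconstruct an ancestral genome from a multiple alignment, one must first decide which columns each ancestor possessed [2]. One indel can affect many columns, so these decisions are coupled. Chindelevitch, Li, Blais and Blanchette [3] formalized the task as the Indel Parsimony Problem (IPP). They proved it NP-complete on trees of unbounded degree, and on binary trees with unrestricted branch-dependent costs. Yet their alignment of 20 mammals broke into pieces that could almost all be solved to optimality. They asked for better decomposition rules, for faster algorithms, and for an extension to maximum likelihood.

The question behind these requests is whether exact reconstruction can scale to any number of species on the alignments that evolution produces. We show that it can when the tree is binary, the alignment is correct and the branches are short. For independent renewal indel processes of sufficiently small constant rate, and for the regular costs of Section 3.2, the exact optimum can be found in expected time linear in the number of species and in the sequence length (Theorem 6.3). Indels may be long, nested and overlapping. Their lengths may follow a power law of finite variance, and an adversary may choose the order of unrelated columns. The algorithm does not need to know the process.

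Short branches do not make the alignment simple. In a large tree, each site is hit by many indels, and gapless columns disappear. An optimal scenario may also carry a column far from the species in which it is observed. Our solution has three parts.

1. A minimum cut, computed in linear time, identifies the only places where an optimal scenario can contain an unforced residue (Section 4).
2. What remains splits into independent components. They can be very long, but the cost of solving one is exponential only in the number of branches that it involves at a single column (Section 5).
3. A component can involve many branches at one column only if the true scenario contains a dense configuration of indels. Such configurations are exponentially unlikely (Section 6).

Section 7 uses the same tools to bound the error of the reconstruction. Our results are theoretical. The rate threshold given by the proof is far below biological rates, and we report no experiments.

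## 2. Related work

Fredslund et al. [5] simplify a graph of gaps and then search exhaustively. Snir and Pachter [14] use dynamic programming over the columns, in time exponential in the number of species. Diallo et al. [4] do the same for likelihood with a tree-HMM. Section 5 applies this kind of recursion inside each component.

The closest work is Section 8 of [3], which splits an instance at forced residues. That rule alone does not localize the problem in the tree: one column seen in a single species already gives a component spanning at least half of the branches. Theorem 8.2 of [3] shows that emptying an unforced stretch of one ancestor loses at most 3 under unit costs. Our reduction rule balances such losses against the resulting savings, so that nothing is lost. Fixing variables through an auxiliary submodular problem is a known idea, used by Nemhauser and Trotter [12] and by Kovtun [7].

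The deletion-only case is polynomial [3], and Moutet et al. [10] describe all of its optimal solutions. Tule et al. [15] optimize a different objective by mixed-integer programming. A recent survey [11] discusses these methods and the obstacles to scaling long-indel inference. Andoni et al. [1] reconstruct ancestors approximately from unaligned sequences with rare single-site indels. We know of no earlier polynomial bound for the exact IPP on evolved alignments with an unbounded number of species and both kinds of long indels.

Our probabilistic analysis is a Peierls argument [6]. It uses a discrete analogue of the Mecke formula [8] to handle the shifts of coordinates caused by indels.

## 3. Problem definition

### 3.1. Basic definitions

Let $T$ be a rooted binary tree with $n\ge2$ leaves. A *subtree* is a nonempty connected set of nodes, and its *boundary edges* are the edges with exactly one end in it. Counting degrees shows that a subtree $U$ of internal nodes has at least $|U|+1$ boundary edges. A subtree $U$ containing one leaf has at least $|U|-1$. A node is *beyond* the edge $vv'$, seen from $v$, if it lies on the side of $v'$.

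The alignment has columns $1,\dots,L$, each present in at least one leaf. Two sentinel columns, $0$ and $L+1$, are present in every leaf. Each leaf is given as the sorted list of its columns.

**Definition 1 (Scenario).** A *scenario* $S$ assigns to each column $i$ a subtree $S_i$ that contains exactly those leaves of $T$ in which $i$ is present. We say that $i$ is *present* at the nodes of $S_i$. The smallest possible such subtree is denoted by $F_i$, and $i$ is *forced* at its nodes. We put $N=\sum_i|F_i|$, so that $N=O(nL)$.

### 3.2. Costs

On an edge $e$, a scenario defines a word, read over the columns from left to right. A column gives the letter M if it is present at both ends, D if it is present only at the parent, I if it is present only at the child, and no letter otherwise. The cost of the scenario is the sum over all edges of

$$\beta_e\,\mathrm{ins}+\alpha_e\,\#\mathrm I+\gamma_e\,\mathrm{del}+\delta_e\,\#\mathrm D+\mu_e\,\#\mathrm M,\tag{1}$$

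where all parameters are nonnegative. We allow two ways of counting indels.

- In the *parsimony convention*, del (respectively ins) is the number of maximal M-free factors that contain a D (respectively an I).
- In the *run convention*, del (respectively ins) is the number of maximal runs of D (respectively I).

The IPP asks for a scenario of minimum cost. The cost in [3] is the parsimony convention with $\mu_e=0$. *Unit costs* have, in addition, $\beta_e=\gamma_e=1$ and $\alpha_e=\delta_e=0$.

In both conventions, erasing a letter never increases ins or del. Discarding a connected piece of a column that contains no leaf only erases letters. Thus the optimum is the same if $S_i$ is merely required to contain $F_i$ and no other leaf, as in [3].

For adjacent nodes $u,v$, let $\omega(u,v)$ and $\lambda(u,v)$ be the opening and extension costs of columns present at $u$ and absent at $v$. They equal $\gamma_e,\delta_e$ if $u$ is the parent, and $\beta_e,\alpha_e$ otherwise.

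**Definition 2 (Regular costs).** Let $R$ be a positive integer. The costs are *$R$-regular* if, after a common scaling, $1\le\omega(u,v)\le R$ for all adjacent $u,v$, and

$$\lambda(u,v)\le\sum_{t\sim v,\ t\ne u}\lambda(v,t)\tag{2}$$

for every internal node $v$ and every neighbour $u$ of $v$.

Unit costs are 1-regular. Condition (2) holds whenever the extension costs are the same on all branches and $\alpha\le\delta$.

The run convention covers a form of the Indel Maximum Likelihood Problem [4]. Let the word on $e$ be generated by a Markov chain that moves from M to a letter $X$ with probability $p_{e,X}$. The chain repeats D or I with a fixed probability $r$. When it leaves a run, it chooses one of the two other letters with probability proportional to $p_{e,\cdot}$. Up to an additive constant, the negative log-probability of the word is (1), with

$$\alpha_e=\delta_e=-\log r,\qquad \mu_e=-\log p_{e,\mathrm M},\qquad \gamma_e=-\log\frac{p_{e,\mathrm D}(1-r)}{r(1-p_{e,\mathrm D})},$$

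and the analogous $\beta_e$. These costs are $R$-regular whenever the opening costs are positive and within a factor $R$ of each other.

### 3.3. Evolved alignments

A true scenario may contain *hidden* columns, which reach no leaf. They have a place in the column order, they are forced nowhere, and they are not part of the input.

**Definition 3 (Cells, zones and events).** Let $H$ be a scenario, possibly with hidden columns. A *cell* is a pair $(v,x)$ with $x\neq L+1$ present at $v$. Its *successor* $x^+$ is the next column present at $v$.

Let $x<y$ be consecutive among the columns present at both ends of an edge. The cells at the two ends with columns in $[x,y)$ form a *zone*. The zone has *size* $(a,b)$ if it has $a$ cells at the parent and $b$ at the child. It is *trivial* if $(a,b)=(1,1)$, and it is an *event* otherwise.

**Definition 4 (Short-branch process).** Each edge $e$ has its own distribution $\pi_e$ on pairs of positive integers. The process is *$\varepsilon$-short* if, for every $e$,

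$$\sum_{(a,b)\ne(1,1)}ab(a+b)\,\pi_e(a,b)\le\varepsilon.\tag{3}$$

Independently for each edge, draw an infinite i.i.d. sequence of sizes from $\pi_e$. Number the cells at every node $0,1,2,\dots$. Each zone in turn takes the next $a$ cells at the parent and the next $b$ cells at the child. Its first cells on the two sides are homologous, and its other cells are deleted or inserted. We call this the *infinite configuration*.

Now keep the cells $0,\dots,L_v$ at each node $v$, as follows. The length at the root is arbitrary. If $u$ is the parent of $v$, then $L_v$ is any cell, chosen by any rule, of the zone that contains cell $L_u$ of $u$. The homology classes of the kept cells are the columns, with the cells numbered 0 forming the left sentinel. Put the columns in any order consistent with all the sequences, and append the right sentinel. This gives the *true scenario* $H$. The input is its restriction to the leaves.

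For example, suppose that each retained residue is followed by an insertion of length $k\ge0$ with probability $p_k$ and, independently, by a deletion of length $k\ge 0$ with probability $q_k$. If $\sigma=\sum_k k^2(p_k+q_k)\le1$, then the left side of (3) is at most

$$2(1+3\sigma)(1+\sigma)-2(1-\sigma)\le16\sigma.$$

Appendix C verifies (3) for the continuous-time long indel model [9] on short branches, when the indel lengths have a finite third moment.

## 4. A lossless reduction rule

**Definition 5 (Slots and blocks).**

- A *slot* is a triple $(v,x,y)$, where $x<y$ are consecutive among the columns forced at $v$.
- A *block* is a triple $(e,x,y)$, where $x<y$ are consecutive among the columns forced at both ends of the edge $e$.
- A slot or block *contains* the columns strictly between $x$ and $y$.
- A block is *quiet* if none of its columns is forced at either end of $e$. Otherwise it is *active*.

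On each edge at $v$, a slot $(v,x,y)$ is *incident* to the unique block $(e,x',y')$ with $x'\le x<y\le y'$. If this block is active, the edge is an *exit* of the slot. A quiet block $(uv,x,y)$ is incident to exactly two slots, $(u,x,y)$ and $(v,x,y)$. The quiet blocks therefore join the slots into a forest.

Give an exit $e$ the weight $\max(\beta_e,\gamma_e)$ in the parsimony convention, and $\beta_e+\gamma_e$ in the run convention. For a set $Y$ of slots at internal nodes, let $\rho(Y)$ be the total weight of the exits of its slots. Let $\mathrm{cut}(Y)$ be the sum of $\omega(u,v)$ over the quiet blocks that join a slot in $Y$, at $u$, to a slot outside $Y$, at $v$. Put

$$\varphi(Y)=\mathrm{cut}(Y)-\rho(Y).$$

This is a directed cut function minus an additive function, so it is submodular. Its minimizers are therefore closed under union.

**Definition 6 (Open slots).** Let $Z$ be the largest minimizer of $\varphi$. The slots in $Z$ are *open*, and all others are *closed*. A *region* is a maximal set of open slots connected by quiet blocks.

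The set $Z$ is computed in linear time by two-state dynamic programming on the forest [13], breaking ties in favour of larger sets.

**Theorem 4.1.** *Let the costs be regular. If a column is present but not forced at $v$ in an optimal scenario, then the slot of $v$ that contains it is open.*

**Proof.** Let $S$ be a scenario, and let $Y$ be the set of slots that contain a column present at their node. Assume that $Y\not\subseteq Z$. We construct a cheaper scenario. Write $g$ for the cost without the extension terms $\alpha_e\#\mathrm I+\delta_e\#\mathrm D$. Up to a constant, $g$ is a sum over blocks, because a column forced at both ends of an edge always gives M.

Empty every slot of $Y\setminus Z$, that is, make its columns absent at its node. Call the resulting labelling $S'$.

A quiet block contributes 0 to $g$ if both its slots are empty, and $\omega(u,v)$ if only the slot at $u$ is nonempty. If both are nonempty, its contribution is nonnegative, and is unchanged when neither is emptied. So the total over quiet blocks rises by at most $\mathrm{cut}(Y\cap Z)-\mathrm{cut}(Y)$.

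For active blocks, empty the slots one at a time. Each step replaces a factor of the word by a possibly empty run of D's, or of I's. Erasing the factor does not increase $g$, and inserting the run increases it by at most the weight of the exit. Therefore

$$g(S')-g(S)\le\varphi(Y\cap Z)-\varphi(Y)\le\varphi(Z)-\varphi(Y\cup Z)<0.$$

The second inequality is submodularity. The third holds because $Z$ is the largest minimizer.

For each column $i$, keep only the connected piece of $S'_i$ that contains $F_i$. This erases letters, and gives a scenario $S''$ with $g(S'')<g(S)$. The extension cost of column $i$ is the sum of $\lambda$ over the boundary edges of its subtree. We can grow $S''_i$ into $S_i$ by adding one internal node at a time, and by (2) no such step decreases this sum. Hence $S''$ is cheaper than $S$. □

## 5. A divide-and-conquer algorithm

Consider the incidence graph whose vertices are the open slots and all the blocks. We refer to its connected components simply as *components*.

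**Definition 7 (Seeds and width).** A *seed* is a triple $(u,v,i)$ such that column $i$ is forced at $u$ but not at its neighbour $v$. The block of $uv$ that contains $i$ is then active, and we say that the seed belongs to the component of this block. The *width* $w(u,v,i)$ is the number of blocks of that component that contain $i$.

**Algorithm: ExactIndelParsimony**

1. Compute the forced columns, the slots and the blocks.
2. Compute the open slots and the components.
3. In each component, scan the columns of its seeds from left to right by dynamic programming.
4. Combine the solutions of the components.

We count arithmetic operations on costs as constant time.

**Theorem 5.1.** *For regular costs on a binary tree, the algorithm finds an optimal scenario in time*

$$O\Big(N+\sum_{\text{seeds }(u,v,i)}9^{\,w(u,v,i)}\Big).$$

*In the same time it constructs one acyclic digraph for each component that has a seed, such that the optimal scenarios correspond bijectively to the choices of a shortest source-to-sink path in each digraph.*

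**Proof.** By Theorem 4.1, the only decisions concern the presence of columns in open slots. Up to a constant, the cost is a sum over blocks, and the cost of a block depends only on its incident slots. The only constraint is that a column $i$ present at an unforced node must be present at the next node towards $F_i$. This constraint also involves a single block. The components can therefore be optimized independently.

Suppose that $i$ is present at an end of a block that contains it. If $i$ is forced there, the block has a seed with column $i$. Otherwise, follow the path towards $F_i$. It passes through open slots containing $i$ and ends at a seed of the same component. Each component can thus ignore all columns other than those of its seeds.

The cost of a block is accumulated, letter by letter, by an automaton with at most four states. In the parsimony convention, the state records which of D and I have occurred since the last M. In the run convention, it records the last letter. After scanning column $i$, we keep the least cost of each joint state of the $w$ blocks of the component that contain $i$. No other block needs a state, because the columns of a block form an interval.

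To pass to the next column, minimize out the blocks that have ended and initialize those that begin. If the new column has width $w$, it lies in at most $w$ open slots of the component. Indeed, each such slot can be charged to its block on the edge to the left child. Try all presence patterns on these slots, check connectivity, and update the automata. This takes time $O(w\,4^w2^w)=O(9^w)$. The states and transitions form the required digraph.

It remains to account for the bookkeeping. We find $F_i$ in time $O(|F_i|)$ by climbing from the leaves that have $i$, stopping at their lowest common ancestor or at a marked node. Merging the sorted lists at adjacent nodes gives the blocks and the seeds. One bucket sort orders the seeds and block endpoints within all components. All of this takes time $O(N)$. □

## 6. Running time on evolved alignments

Fix $R$ and put $A=7R$. From now on, implied constants depend only on $R$.

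Two cells are *adjacent* if they are consecutive at one node (*horizontally*), or if they have the same column at neighbouring nodes (*vertically*).

**Definition 8 (Patterns and load).** A *pattern* is a finite connected graph on some cells and events, with at least one cell, whose links satisfy two conditions:

- each link joins two adjacent cells, or joins an event to one of its cells;
- each event has at most three links, and at most two of them go to the same end of its edge.

The *load* $h(c)$ of a cell $c$ is the supremum of the numbers $k$ such that some pattern containing $c$ has $k$ events and at most $16Ak+1$ cells.

The first lemma is deterministic. It compares the components, which depend only on the input, with any scenario that explains the input.

**Lemma 6.1.** *Let the costs be $R$-regular, and let $H$ be any scenario, possibly with hidden columns. Then every seed satisfies*

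$$w(u,v,i)\le A'\,\big(h(u,i)+1\big),\qquad\text{where } A'=72A\,2^{4A}.$$

**Proof.** See Appendix A. □

**Lemma 6.2.** *There is an absolute constant $c_0\ge2$ with the following property. Fix a node $u$ and an integer $z\ge0$. In the infinite configuration of an $\varepsilon$-short process, the probability that cell $z$ of $u$ lies in a pattern with $s$ cells and $k$ events is at most $c_0^{\,s}\varepsilon^k$.*

**Proof.** See Appendix B. □

**Theorem 6.3.** *For every $R$ there is an $\varepsilon_0>0$ such that the following holds. Let $T$ be any rooted binary tree with $n$ leaves, and let the costs be $R$-regular. Let the alignment be generated by an $\varepsilon_0$-short process, with $\mathbb E L_v^2\le\ell^2$ at every node $v$ for some $\ell\ge1$. Then ExactIndelParsimony finds an optimal scenario, and the representation of all optimal scenarios, in expected time $O(n\ell)$.*

**Proof.** Let $h_{u,z}$ be the load of cell $z$ of $u$ in the infinite configuration. Every pattern of $H$ is a pattern of that configuration, so $h_{u,z}$ bounds the corresponding load in $H$. Put

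$$c_1=c_0^{18A},\qquad \varepsilon_0=\frac1{2c_1\,9^{3A'}}.$$

For an $\varepsilon$-short process with $\varepsilon\le\varepsilon_0$, and for $k\ge1$, Lemma 6.2 gives

$$\Pr(h_{u,z}\ge k)\le\sum_{j\ge k}\ \sum_{s\le16Aj+1}c_0^{\,s}\varepsilon^j\le2(c_1\varepsilon)^k.\tag{4}$$

Hence $X_{u,z}=9^{A'(h_{u,z}+1)}$ satisfies $\mathbb EX_{u,z}^3=O(1)$.

Each cell belongs to at most three seeds, and $N\le\sum_u(L_u+2)$. By Theorem 5.1 and Lemma 6.1, the running time is $O\big(\sum_u\sum_{z=0}^{L_u}X_{u,z}\big)$. By the inequalities of Hölder and Markov,

$$\mathbb E\sum_{z=0}^{L_u}X_{u,z}\le\sum_{z\ge0}\Pr(L_u\ge z)^{2/3}\big(\mathbb EX_{u,z}^3\big)^{1/3}=O\Big(1+\sum_{z\ge1}\min\{1,(\ell/z)^{4/3}\}\Big)=O(\ell).$$

Summing over the $2n-1$ nodes completes the proof. □

The costs need not match the generating process. In particular, the theorem applies to the most likely scenario under any of the Markov models of Section 3.2 whose costs are $R$-regular.

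Lemma 6.1 also gives a worst-case bound.

**Corollary 6.4.** *On every binary-tree instance with $R$-regular costs, the algorithm takes time $2^{O(k)}N$, where $k$ is the number of indels in an optimal scenario.*

**Proof.** Apply Lemma 6.1 to that scenario. It has at most $k$ events, so every load is at most $k$. There are at most $3N$ seeds. □

## 7. Accuracy of the reconstruction

Call a pair $(v,i)$ an *error* if some optimal scenario and the true scenario disagree on the presence of column $i$ at $v$. Hidden columns count as absent from every reconstruction. We exclude the root, where a deletion on one branch looks like an insertion on the other.

**Theorem 7.1.** *Consider unit costs and an $\varepsilon$-short process on a binary tree, with $\varepsilon$ at most the constant $\varepsilon_0$ for $R=1$. Let $Q$ be the number of errors at non-root nodes. For every $\ell\ge1$,*

$$\mathbb E\big[Q\cdot\mathbf 1\{L_v\le\ell\text{ for all }v\}\big]=O(\varepsilon^2n\ell).$$

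**Proof.** See Appendix A.3. □

The bound per site does not depend on the depth of the tree. It holds however ties between optimal scenarios are broken.

## 8. Conclusion and future work

For correct alignments generated by renewal indel processes on binary trees with sufficiently short branches, the IPP with regular costs is solvable exactly in linear expected time, for any number of species. The reduction rule behind this result is valid for all alignments on binary trees with regular costs, so it can also precede other exact solvers.

Our analysis leaves several questions.

- How large can $\varepsilon_0$ be, and what widths occur in real alignments?
- Does the linear bound survive a small fraction of long branches, or indel lengths of infinite variance?
- Can posterior probabilities, which sum over all scenarios, be approximated as quickly?

## Appendix A. Wide components contain dense patterns

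Throughout this appendix, presence, cells and events refer to a fixed scenario $H$.

### A.1. Heavy strands

**Definition A1 (Sealed edges).** Let $(v,x)$ be a cell and let $v'$ be a neighbour of $v$. Let $D$ be the set of nodes $t$ beyond $vv'$ such that, on every edge of the path from $v$ to $t$, two cells of column $x$ form a trivial zone. The edge $vv'$ is *sealed* for $(v,x)$ if $D$ contains no leaf.

A trivial zone preserves both a column and its successor. This gives two facts.

- **(U)** If $vv'$ is unsealed, then $x$ and $x^+$ are consecutive at $v'$, and both occur in a leaf beyond $vv'$. Each of them that is forced at $v$ is therefore forced at $v'$.
- **(S)** If $vv'$ is sealed and $D$ is empty, the zone of $(v,x)$ on $vv'$ is an event. If $vv'$ is sealed and $D$ is nonempty, then $D$ is a subtree of internal nodes. It has at least one boundary edge besides $vv'$, and each such edge carries an event that contains a cell of $x$ at a node of $D$.

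**Definition A2 (Strands).** A *strand* $W=(x,U)$ consists of the cells $(v,x)$ for $v$ in a subtree $U\subseteq H_x$. Its *events* are the events that contain one of its cells, and their number is $\mathrm{ev}(W)$. A *limb* of $W$ is $W$ itself, or one of the two strands obtained by severing an edge of $U$. The strand is *heavy* if $\mathrm{ev}(W)\ge1$ and every limb $\Lambda$ satisfies

$$|\Lambda|\le A\,(\mathrm{ev}(\Lambda)+1).$$

In particular, a heavy strand has $|W|\le2A\,\mathrm{ev}(W)$.

The *completion* of a strand $(x,U_0)$ adds to $U_0$ the set $D$ of each sealed boundary edge. Let $\Lambda$ be a limb of the completion. By (S), each boundary edge of its node set is the severed edge, or carries an event of $\Lambda$, or is an unsealed boundary edge of $U_0$. If $q$ edges are of the last kind, then

$$\#\{\text{boundary edges of }\Lambda\}\le1+\mathrm{ev}(\Lambda)+q.\tag{5}$$

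**Lemma A1.** *If a cell has $j\ge1$ sealed edges, then its completion is heavy and has at least $j$ events.*

**Proof.** The events are given by (S). A limb $\Lambda$ contains at most one leaf, and $q\le2$. So (5) gives $|\Lambda|\le\mathrm{ev}(\Lambda)+4$. □

The slots of a region have the form $(v,x,y)$, with $x,y$ fixed and $v$ ranging over a subtree $U_0$. We call the completion of $(x,U_0)$ the *strand of the region*. Each boundary edge of $U_0$ either is an exit or carries a quiet block leading to a closed slot. The edges inside $U_0$ are not exits.

**Lemma A2.** *(a) If $U_0$ has $j$ boundary edges of which at least $j-1$ are exits, then the strand of the region has at least $j-1$ events. (b) The strand of a region with an exit is heavy.*

**Proof.** Let $vv'$ be an exit that is unsealed for $(v,x)$. If $x^+=y$, then (U) shows that $x$ and $y$ are forced and consecutive at both ends, so the block is quiet. Hence $x^+<y$, and $x^+$ is not forced at $v$. Since $x^+$ occurs in a leaf beyond $vv'$, all the leaves having $x^+$ lie beyond $vv'$. By (U), no other unsealed boundary edge of $U_0$ starts at a node where $x$ has this same successor.

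(a) Among the $j$ edges, the unsealed ones thus have pairwise distinct successors. The successor of $x$ changes along an edge of $U_0$ only if that edge carries an event of the strand. So $j'$ unsealed edges give at least $j'-1$ events inside $U_0$. Each of the $j-j'$ sealed edges gives another event, on or beyond that edge.

(b) The subtree $U_0$ has at least two boundary edges, so (a) gives one event. Let $\Lambda$ be a limb with $m$ events. Let $X$ be the set of slots of the region at nodes of $\Lambda$. Suppose that $X$ has $t$ exits, and $q_0$ quiet blocks leading to closed slots.

Repeat the count in (a) for these $t$ exits. At most one sealed exit loses its event, namely an exit that is severed or has the severed edge beyond it. Hence $t\le m+2$.

At most one quiet block joins $X$ to $Z\setminus X$, and an exit has weight at most $2R$. Since $Z$ minimizes $\varphi$,

$$0\le\varphi(Z\setminus X)-\varphi(Z)\le R-q_0+2Rt.$$

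All nodes of $\Lambda$ are internal, so (5) yields

$$|\Lambda|\le m+q_0+t\le m+R+(2R+1)(m+2)\le7R(m+1).\qquad\square$$

Fix a component that has a seed. Let $\Gamma$ be the set of cells $(v,z)$ with $x\le z<y$, where $(v,x,y)$ is an open slot of the component or $(vv',x,y)$ is an active block of the component.

**Lemma A3.** *The set $\Gamma$ is connected under adjacency, and each of its cells lies in a heavy strand.*

**Proof.** The cells of a slot are connected horizontally. The cells of an active block are connected horizontally and by the vertical adjacency at $x$, and they include the cells of its incident slots. Two open slots joined by a quiet block are vertically adjacent at $x$. Thus $\Gamma$ is connected.

The component has an active block, so each of its regions has an exit. By Lemma A2, the first cell of each open slot lies in a heavy strand. Every other cell $(v,z)$ of an open slot has $z$ unforced at $v$. The leaves having $z$ then lie in at most one direction from $v$. By (U), some edge is sealed, and Lemma A1 applies.

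Finally, suppose that a cell $(v,z)$ of an active block $(vv',x,y)$ has no sealed edge. Either $v$ is a leaf, or $z$ and $z^+$ occur in leaves in every direction from $v$. In both cases they are forced at $v$. By (U), they are forced and consecutive at $v'$ too. Then $(z,z^+)=(x,y)$ and the block is quiet, a contradiction. So Lemma A1 applies again. □

### A.2. Proof of Lemma 6.1

Two strands *touch* if they share a cell, have adjacent cells, or share an event. A *chain* is a sequence of strands $W_1,\dots,W_m$ in which consecutive strands touch and no other pair shares an event. A shortest sequence of touching heavy strands with prescribed conditions on its two ends is a chain. If a chain has $k$ distinct events, then

$$\sum_t\mathrm{ev}(W_t)\le2k.\tag{6}$$

A chain gives a pattern on all its cells and events. First, link each strand vertically. Next, connect each consecutive pair through a common cell, through one adjacency, or through two links to a shared event. An event serves at most one pair in this way. Finally, attach each remaining event by a single link. Every event then has at most two links.

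Now fix a seed $(u,u',i)$ of width $w$, and let $\Gamma$ belong to its component. For each node $v$, let $c_v$ be the cell $(v,x)$ with $x\le i<x^+$. On every edge $vv'$, the cells $c_v$ and $c_{v'}$ lie in the same zone. Call $v$ a *terminal* if $c_v\in\Gamma$. The node $u$ is a terminal, and $c_u=(u,i)$. Each block of the component that contains $i$ is active or incident to an open slot containing $i$, so it has a terminal end. There are therefore at least $w/3$ terminals.

**Growing a subtree.** Start with $B=\{u\}$. While some terminal $v$ has distance at least $4A$ from $B$, perform the following step.

Let $X$ be the connected piece of $T-B$ containing $v$, and let $r$ be its unique node adjacent to $B$. A path in $\Gamma$ from $c_v$ to $c_u$ visits a cell at $r$. By Lemma A3, there is a sequence of touching heavy strands $W_1,\dots,W_m$ such that $c_v\in W_1$ and $W_m$ has a cell at $r$. Take a shortest one.

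The strands $W_1,\dots,W_{m-1}$ avoid $r$. Since touching strands have equal or neighbouring nodes, they lie in $X\setminus\{r\}$. Replace $W_m$ by its part in $X$. This is a limb, and it still touches $W_{m-1}$, or contains $c_v$ if $m=1$. Form the pattern of the resulting chain, omitting the event on the edge from $r$ to $B$ if there is one. That event belongs to $W_m$ only, so the pattern stays connected. Call this pattern the $j$-th *piece*, and add its nodes to $B$, which remains a subtree.

Let the piece have $s_j$ cells and $k_j$ events. Heaviness and (6), applied without the omitted event, give

$$s_j\le2A\sum_{t<m}\mathrm{ev}(W_t)+A\big(\mathrm{ev}(W_m)+1\big)\le4Ak_j+2A.$$

The piece has a cell at every node of the path from $v$ to $r$, so $s_j\ge4A$. It follows that $s_j\le8Ak_j$. Different pieces have no event in common, because the events of each piece lie on edges with both ends outside the previous $B$.

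**Joining the pieces.** When the procedure stops, add the cells $c_v$ for all $v\in B$. On each edge $vv'$ inside $B$, join $c_v$ to $c_{v'}$. Use a vertical link if their zone is trivial, and use the event with two links otherwise.

This event may already belong to a piece. If it had a single link there, first remove that link. If it connected $W_t$ to $W_{t+1}$, first remove its link to $W_t$. The event then has at most three links, with at least one to each end of its edge.

The resulting graph is connected. The cells $c_v$ are joined to one another, and the first strand of each piece contains one of them. Each later strand is joined either to its predecessor or, through an event, to the cells $c_v$.

We have built a pattern containing $(u,i)$, with $k\ge\sum_jk_j$ events. Since $|B|\le1+\sum_js_j\le1+8Ak$, it has at most $1+2\sum_js_j\le1+16Ak$ cells. Hence $k\le h(u,i)$. Every terminal is within distance $4A$ of $B$, and a ball of that radius has at most $3\cdot2^{4A}$ nodes. Thus

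$$w\le9\cdot2^{4A}(1+8Ak)\le A'\big(h(u,i)+1\big).\qquad\square$$

### A.3. Proof of Theorem 7.1

Let $H$ be the true scenario. At an error $(v,i)$ with $v$ not the root, $v$ has degree three and $i$ is not forced at $v$. There are two cases.

Suppose first that $i$ is present at $v$ in $H$. Then the cell $(v,i)$ has at least two sealed edges. Its completion is heavy with at least two events, by Lemma A1. Viewed as a chain of one strand, it shows that $h(v,i)\ge2$.

Suppose instead that $i$ is present at $v$ in an optimal scenario. As in Theorem 5.1, the slot of $v$ containing $i$ is open, and its component has a seed $(u,u',i)$. Charge the error to this seed. A seed receives at most $w(u,u',i)$ charges.

Let the region of that slot have $t$ exits and $q_0$ other boundary edges. Removing the region from $Z$ changes $\varphi$ by $t-q_0$, so $t\ge q_0$. The region includes a non-root node, so $t+q_0\ge3$. Hence $t\ge2$, and by Lemma A2 the strand $W$ of the region is heavy with at least two events. Lemma A3 gives a chain of heavy strands that starts at a strand containing $(u,i)$ and ends at $W$. Its pattern has $k\ge2$ events, and by (6) at most $4Ak$ cells. Thus $h(u,i)\ge2$.

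Together with Lemma 6.1, the two cases give

$$Q\le\sum_u\sum_{z=0}^{L_u}\big(1+3A'(h_{u,z}+1)\big)\,\mathbf 1\{h_{u,z}\ge2\}.$$

By (4), each term has expectation $O(\varepsilon^2)$ for fixed $u$ and $z$. When all $L_u\le\ell$, only $O(n\ell)$ pairs $(u,z)$ can occur. □

## Appendix B. Proof of Lemma 6.2

A pattern may cross the same edge many times, and the positions of later crossings depend on the events met earlier. We avoid conditioning on these crossings. Instead, we remove the events of the pattern from the configuration and show that there is at most one way to put them back.

**Shapes.** The *shape* of a pattern containing cell $z$ of $u$ records the following data.

- The subtree of nodes at which it has cells, the number of its cells at each node, and the rank of the distinguished cell among those at $u$.
- For each cell, in left-to-right order at its node, whether it has a horizontal link to the next cell. For each edge at that node, also whether the cell has a vertical link, and whether it has a link to an event, on that edge.
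- For each edge of $T$ meeting the subtree, the left-to-right list of the vertical links and events of the pattern on that edge. A vertical link is listed before the zone that it starts. Each event is labelled with its numbers of links to the two ends.

Zones occur in the same order at both ends of an edge. So these data determine the graph, with cells named by node and rank, and events named by edge and rank.

Suppose the pattern has $s$ cells. The subtree can be described by a closed walk from $u$ of length less than $2s$. There are at most $3s$ events and at most $3s$ vertical links. A shape is therefore described by $O(s)$ bits, and there are at most $c_0^{\,s}$ shapes for an absolute constant $c_0\geq 2$.

A *decorated shape* also specifies the size $(a,b)$ of each event and, for each of its links, the offset of the linked cell within the zone. By Definition 8, an event of size $(a,b)$ has at most $ab(a+b)$ choices of offsets.

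**One decorated shape.** Fix a decorated shape, with events of sizes $(a_j,b_j)$ on edges $e_j$, for $j=1,\dots,k$. A *placement* $J$ assigns to each event an index in the sequence of zones of its edge, increasing with the rank. For an infinite configuration $\xi$, let $\xi^{+J}$ be obtained by inserting zones of the prescribed sizes so that they receive the indices $J$. We call the inserted zones *marked*.

Removing the zones at fixed indices from an i.i.d. sequence leaves a sequence with the same law, independent of the removed zones. A union bound over $J$ thus bounds the probability that the decorated shape occurs at cell $z$ of $u$ by

$$\prod_{j=1}^k\pi_{e_j}(a_j,b_j)\cdot\mathbb E\,\#\{J:\text{it occurs there in }\xi^{+J}\text{, with the marked zones as its events}\}.\tag{7}$$

We claim that, for each $\xi$, at most one $J$ is counted. Traverse the pattern from its distinguished cell, whose number is $z$. We determine the number of every cell and, for every event, the number $t$ of unmarked zones before it.

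The starting position of a zone, at either end of its edge, is a sum of two terms. One is the total size, on that side, of the first $t$ zones of $\xi$. It is strictly increasing in $t$. The other is the total size of the marked zones that precede it. For an event or a vertical link of the pattern, this second term is known from the decorated shape. So any one of $t$ and the two starting positions determines the other two.

A horizontal link changes a cell number by one, in a known direction. A vertical link joins the two starting positions of a zone. A link to an event joins a cell to a starting position at a known offset. Each link therefore determines the unknown at one end from the unknown at the other. Since the pattern is connected, all the values $t$ are determined, and so is $J$. This proves the claim.

**Summation.** The expectation in (7) is at most 1. By (3), summing (7) over all decorations of one shape gives at most

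$$\prod_{j=1}^k\ \sum_{(a,b)\ne(1,1)}ab(a+b)\,\pi_{e_j}(a,b)\le\varepsilon^k.$$

Summing over the shapes gives $c_0^{\,s}\varepsilon^k$. □

## Appendix C. The continuous-time long indel model

Consider a branch of duration $t$. Every cell, including the left sentinel, has its own Poisson clocks. At rate $\nu^+_k$ it inserts $k$ residues immediately after itself, and at rate $\nu^-_k$ it deletes the $k$ residues that follow it. Deletions are truncated at the end of the sequence.

**Proposition C1.** *If $\tau=t\sum_kk^3(\nu_k^++\nu_k^-)\le1/70$ on every branch, then the process is $80\tau^*$-short, where $\tau^*$ is the largest value of $\tau$.*

**Proof.** Run the process on an infinite sequence, with ancestral cells $0,1,2,\dots$. The survival of a cell depends only on the clocks to its left. Given that it survives, the evolution to its right depends only on the other clocks. The zones are therefore i.i.d., as in [9]. The descendants of a finite prefix form a prefix that ends in the same zone, as Definition 4 requires.

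To bound the first zone, give each cell clocks for the whole duration, ignoring rings that occur while the cell does not exist. Explore from the sentinel, counting all rings, including the ignored ones. An insertion of length $k$ adds its $k$ cells to the exploration. A deletion of length $k$ adds the next $k$ ancestral cells not yet added. The number $Y$ of explored cells is the total size of a Galton–Watson tree. Its offspring variable $\zeta$ is compound Poisson, with $\mathbb E\zeta^3\le5\tau\le1/14$.

Suppose that the explored ancestral cells are $0,\dots,J$. We claim that cell $J+1$ survives. Otherwise, let $g\le J$ be the last ancestral cell before it that is alive just after its deletion. The cells $g+1,\dots,J+1$ were removed by deletions belonging to cells at or to the right of $g$, and to the left of $J+1$. All these deletions were explored after $g$ was added. Their total length is thus at most $J-g$, which is too small.

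The size $(a,b)$ of the first zone therefore satisfies $a+b\le Y+1$. A nontrivial zone has $Y\ge2$, and then $ab(a+b)\le(Y+1)^3/4\le Y^3$.

Convexity gives $\mathbb E(Y-1)^3\le\mathbb E\zeta^3\,\mathbb EY^3$. Also $Y^3\le1+7(Y-1)^3$. Applying these inequalities to the tree truncated at successive generations gives $\mathbb EY^3\le2$ by induction. Hence

$$\mathbb E[Y^3;\,Y\ge2]\le8\,\mathbb E(Y-1)^3\le16\,\mathbb E\zeta^3\le80\tau.\qquad\square$$
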